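# THE ESTIMATION OF CONDITIONAL DENSITIES OF SMOOTH STATISTICS FROM ONE JOINT ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional density estimate integrates to one when its univariate denominator is the marginal of its bivariate numerator. We determine the cost, in mean integrated squared error, of deriving the numerators and denominators for all smooth coordinate systems from one estimate of the joint density. The observations are independent and identically distributed in $\mathbb R^d$. Their density has compact support and $s\ge2$ bounded derivatives, and the changes of coordinates are bi-Lipschitz with $r\ge s+1$ bounded derivatives.

If $d\le r$, one bona fide density estimate gives marginals of every dimension, in all these coordinate systems, at their minimax rates. If $d>r$, no joint estimate, even a signed and nonlinear one, has a rate-optimal numerator and denominator outside a meagre set of coordinate systems. We find all uniformly attainable pairs of rates, with no logarithmic gaps. For $d\ge2r$ they are those of kernel estimates with one common bandwidth. For $d>r$, uniformly optimal denominators also rule out adaptation to greater smoothness and, if $d\ge2s+1$, mean square consistency of the joint estimate.

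Keywords: Conditional density estimation; bandwidth choice; plug-in property; minimax rates.

JEL No.: C14

## 1 Introduction

The best amount of smoothing for a density estimate depends on the dimension of the density. A conditional density is a ratio of two densities of different dimensions, so its numerator and denominator call for different bandwidths. Kernel estimates of the ratio go back to Roussas (1969) and Rosenblatt (1969). Chen, Linton and Robinson (2001) compared the two leading relative choices of bandwidth. They found that a common bandwidth makes the estimate integrate to one while the other choice does not, and that neither has uniformly smaller mean squared error.

It is natural to ask whether the common bandwidth is an accident of the kernel method. The question matters when one fitted distribution serves many purposes. A model for $d$ risk factors, for example, is used to compute the conditional density of one portfolio value given another, and these values are nonlinear functions of the factors, unspecified at the time of fitting. Each marginal density could be estimated at its own optimal rate from the raw data. Can one fitted density deliver all these rates?

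The closest earlier work is that of Bickel and Ritov (2003) on the plug-in property. They showed that a rate-optimal density estimate can estimate the distribution function at rate $n^{-1/2}$, but cannot do so for the expectations of all bounded functions. Giné and Nickl (2008) gave further positive results for such $n^{-1/2}$-estimable targets. Minimax theory for a conditional density in coordinates fixed in advance is in Efromovich (2007) and Li, Neykov and Balakrishnan (2022). Other unavoidable trade-offs were found by Brown and Low (1996), between risks at two densities, by Cai, Low and Zhao (2007), between global and local risks, and by Derumigny and Schmidt-Hieber (2023), between bias and variance. These results do not decide whether marginals of different dimensions can be optimal together.

We settle this for independent observations with a compactly supported $C^s$ density, and for $C^r$ changes of coordinates, where $s\ge2$ and $r\ge s+1$ are integers. The answer is yes if and only if $d\le r$. The main step, Theorem 4, shows that any sufficiently accurate estimate behaves as though it had a bandwidth. If its univariate marginals have risk at most $h^{2s}$, with $h$ below a constant times $n^{-1/(2s+d/r)}$, then its $j$-variate marginals have worst-case risk at least of order $1/(nh^j)$, the variance of a kernel estimate. Theorem 5 deduces the attainable pairs of rates for numerator and denominator in every dimension.

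Our positive result uses the minimum distance principle of Yatracos (1985). The lower bound uses random signs, as in Assouad (1983), and the second moment method familiar from nonparametric testing (Ingster and Suslina, 2003). Its new ingredient is a perturbation whose frequency is randomized on a nested family of cubes, so that the sample does not reveal where in frequency it lies.

Section 2 defines the estimates and their risks. Section 3 gives the assumptions, results and proofs, and draws the consequences for bandwidth choice.

## 2 Kernel and Joint Conditional Density Estimates

For a bivariate variable $(Z,Y)$, the kernel conditional density estimate is

$$\widehat f_{abc}(y\mid z)=\frac{\widehat f_{ab}(y,z)}{\widehat f_c(z)},\tag{2.1}$$

where the numerator has bandwidths $a$ in $y$ and $b$ in $z$, and the denominator has bandwidth $c$. Its integral over $y$ is $\widehat f_b(z)/\widehat f_c(z)$, which equals one when $b=c$. For twice differentiable densities the numerator is best with $a=b\asymp n^{-1/6}$, and the denominator with $c\asymp n^{-1/5}$.

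For one pair $(Z,Y)$ given in advance, this conflict is easily removed. Add $q(y)\{\widehat f_c(z)-\widehat f_b(z)\}$ to the numerator, where $q$ is a fixed bounded density. The new numerator has marginal $\widehat f_c$, and both keep their optimal rates. This repair depends on the choice of $(Z,Y)$.

Now let $X_1,\ldots,X_n$ have density $f$, supported in the unit ball of $\mathbb R^d$, $d\ge2$. Let $\Omega$ be the closed ball of radius 2. A coordinate system is a smooth embedding $\Phi=(\Phi_1,\ldots,\Phi_d)$ of $\Omega$ in $\mathbb R^d$. For $w\in L^1(\Omega)$, define the $j$-variate marginal $w_{\Phi,j}$ by requiring, for all bounded $u$, that

$$\int_{\mathbb R^j}u(z)\,w_{\Phi,j}(z)\,dz=\int_\Omega u(\Phi_1(x),\ldots,\Phi_j(x))\,w(x)\,dx.$$

A *joint estimate* is any measurable function $\widehat f$ of the sample with values in $L^1(\Omega)$. It need not be nonnegative or linear in the data, but it may not depend on $\Phi$. It estimates the conditional density of $Y=\Phi_2(X)$ given $Z=\Phi_1(X)$ by

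$$\widehat f_\Phi(y\mid z)=\frac{\widehat f_{\Phi,2}(z,y)}{\widehat f_{\Phi,1}(z)}.\tag{2.2}$$

This construction has two properties.

Property A: (2.2) integrates to one wherever its denominator is nonzero.

Property B: The estimated probability of an event does not depend on the coordinates used to describe it.

One example is

$$\widehat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad 0<h\le1.\tag{2.3}$$

When $K$ is a product kernel and $\Phi$ is the identity, it yields (2.1) with $a=b=c=h$.

Writing $\|\cdot\|$ for the $L^2$ norm, we use the risks

$$R_j(\widehat f;f,\Phi)=E_f\|\widehat f_{\Phi,j}-f_{\Phi,j}\|^2.$$

Thus $R_1$ refers to the denominator and $R_2$ to the numerator. The ratio need not have moments, so we weight its error by the denominator and trim at a fixed level $\nu>0$:

$$R_{\rm c}(\widehat f;f,\Phi)=E_f\iint_{f_{\Phi,1}(z)\ge\nu}\{\widehat f_\Phi(y\mid z)-f_\Phi(y\mid z)\}^2\,\widehat f_{\Phi,1}(z)^2\,dy\,dz.$$

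The integrand is understood, also where the denominator vanishes, as the square of

$$(\widehat f-f)_{\Phi,2}(z,y)-f_\Phi(y\mid z)\,(\widehat f-f)_{\Phi,1}(z).\tag{2.4}$$

## 3 Asymptotic Theory of Joint Estimates and Bandwidth Choice

Fix integers $d\ge2$, $s\ge2$ and $r\ge s+1$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$.

**Assumption P:** The $X_i$ are independent with density $f$.

**Assumption G:** $\Phi$ ranges over a nonempty open subset $\mathcal O$ of

$$\mathcal G=\Big\{\Phi\in C^r(\Omega;\mathbb R^d):\ \|\Phi\|_{C^r}<L,\ \ \inf_{x\ne x'}\frac{|\Phi(x)-\Phi(x')|}{|x-x'|}>\frac1L\Big\},$$

where $L>2$ and the topology is that of $C^r$.

**Assumption D:** $f$ belongs to the class $\mathcal F_s$ of densities in $C^s(\mathbb R^d)$ that vanish outside the unit ball and satisfy $\|f\|_{C^s}\le B$. Here $B\ge B_0(d,r,L)$ is sufficiently large, and the trimming level $\nu\le\nu_0(d,L)$ is sufficiently small.

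**Assumption K:** $K$ is bounded, vanishes outside the unit ball, integrates to one, and has zero moments of orders $1,\ldots,s-1$.

**Remarks:** (1) The change of variables formula costs one derivative, so $r\ge s+1$ makes the smoothness of $f$ independent of the coordinates. The leading case is $s=2$, $r=3$, in which $K$ can be a probability density.

(2) The set $\mathcal O$ can be all of $\mathcal G$, or an arbitrarily small neighbourhood of one coordinate system.

(3) Our lower bounds apply a fortiori to any class of stationary vector processes that contains the independent ones. We do not consider upper bounds under dependence, or overlapping lag vectors of a scalar series.

Let $R_j(\widehat f)$ and $R_{\rm c}(\widehat f)$ be the suprema of the risks over $f\in\mathcal F_s$ and $\Phi\in\mathcal O$. Put

$$D=d/r,\qquad \rho_s(x)=n^{-2s/(2s+x)}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the quantities fixed in the assumptions.

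By change of variables, all $w_{\Phi,j}$ with $\Phi\in\mathcal G$ vanish outside a fixed cube, and $\|f_{\Phi,j}\|_{C^s}\lesssim1$ for $f\in\mathcal F_s$. With the Cauchy–Schwarz inequality we also have

$$\|w_{\Phi,1}\|\lesssim\|w_{\Phi,j}\|\lesssim\|w_{\Phi,d}\|\asymp\|w\|.\tag{3.1}$$

We next fix a reference density. Choose $\Phi^0\in\mathcal O$ of class $C^\infty$. The image of the unit ball contains the ball of radius $1/L$ about $\Phi^0(0)$. Let $p_0$ be a $C^\infty$ product density, supported in the latter ball and equal to a positive constant on a cube $S$ of side at most one. Up to translation, $p_0$ and $S$ can be taken to depend only on $d$ and $L$. Set

$$f_0=(p_0\circ\Phi^0)\,|\det\nabla\Phi^0|.$$

Then $f_0$ is infinitely differentiable, and we choose $B_0$ so that $\|f_0\|_{C^{r-1}}\le B_0/2$.

**Lemma 1** *Under Assumptions P, G, D and K, for $1\le j\le d$,*

$$R_j(\widehat f_h)\lesssim h^{2s}+\frac1{nh^j}.$$

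*Every joint estimate satisfies $R_j(\widehat f)\gtrsim\rho_s(j)$ and $R_j(\widehat f)\gtrsim R_1(\widehat f)$.*

*Proof.* Taylor's theorem gives $\|E\widehat f_h-f\|\lesssim h^s$, and (3.1) transfers this bound to the marginals. The $j$-variate marginal of $h^{-d}K((\cdot-x)/h)$ is $O(h^{-j})$ and vanishes outside a ball of radius $O(h)$. Its squared norm is therefore $O(h^{-j})$, which bounds the variance.

For the first lower bound, work in the coordinates $\Phi^0$ and perturb only the density of the first $j$ coordinates of $p_0$. The other coordinates are ancillary. The classical minimax bound $\rho_s(j)$, for small $C^s$ perturbations of a density that is constant on a cube, then applies (Bretagnolle and Huber, 1979; Assouad, 1983). The last assertion follows from (3.1). ∎

The next estimate uses neither a bandwidth nor the value of $s$.

**Lemma 2** *Let Assumptions P, G and D hold, with $d<2r$. There is a joint estimate $\widetilde f$, which is always a probability density, such that for all $2\le s\le r-1$ and $1\le j\le d$,*

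$$\sup_{f\in\mathcal F_s}E_f\sup_{\Phi\in\mathcal G}\|\widetilde f_{\Phi,j}-f_{\Phi,j}\|^2\lesssim\rho_s(\max\{j,D\}).$$

*Proof.* Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. We use three standard facts.

(a) A $C^k$-bounded set of functions on a ball or cube in $\mathbb R^j$ contains an $x$-net for the supremum norm with log-cardinality $O(x^{-k/j})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

(b) Consider a class of functions that are $O(1)$ and have $L^2(P)$ norms less than $\sigma$. Let $U$ be the supremum of $|P_n-P|$ over the class, and let $H=\int_0^\sigma\{1+\log N_{[\,]}(x)\}^{1/2}dx$ be its $L^2(P)$ bracketing integral. Then $EU\lesssim H/\sqrt n+H^2/(n\sigma^2)$ (ibid., Lemma 3.4.2).

(c) In the setting of (b), $U\lesssim EU+\sigma\sqrt{x/n}+x/n$ with probability at least $1-e^{-x}$. This is Talagrand's inequality; see Bousquet (2002).

For each $(s,j)$, put $\epsilon=\epsilon_{s,j}=\rho_s(\max\{j,D\})^{1/2}$, so that $n\epsilon^2=\epsilon^{-\max\{j,D\}/s}$. By (a), the set

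$$\{(f-f')_{\Phi,j}:\ f,f'\in\mathcal F_s,\ \Phi\in\mathcal G\}$$

contains an $\epsilon$-net $\mathcal N_{s,j}$ with $\log|\mathcal N_{s,j}|\lesssim n\epsilon^2$. Write $g=(\Phi_1,\ldots,\Phi_j)$, and define a seminorm on signed measures by

$$\|\mu\|_*=\max_{s,j}\ \max_{u\in\mathcal N_{s,j}}\ \sup_{\Phi\in\mathcal G}\frac{|\int u\circ g\,d\mu|}{\epsilon_{s,j}(\|u\|+\epsilon_{s,j})}.$$

We claim that for some constant $C_1$, uniformly over $f\in\mathcal F_2$,

$$\Pr(\|P_n-P\|_*>C_1)\lesssim1/n.\tag{3.2}$$

Fix $u\in\mathcal N_{s,j}$. Put $\sigma=\|u\|+\epsilon$, $\lambda=\sigma^{1/s}$ and $M(z)=\sup_{|z'-z|\le\lambda}|\nabla u(z')|$. On a ball of radius $\lambda$, $u$ is a polynomial of degree less than $s$, plus a remainder that is $O(\lambda^s)$ and has gradient $O(\lambda^{s-1})$. Equivalence of norms on polynomials gives

$$\lambda^2M(z)^2\lesssim\lambda^{-j}\int_{|z'-z|\le\lambda}u(z')^2dz'+\lambda^{2s}.$$

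Integrating over the bounded support of $M$ yields $\lambda\|M\|\lesssim\sigma$.

If $\sup|g'-g|\le\lambda x$ with $x\le1$, then $|u\circ g'-u\circ g|\le\lambda x\,M\circ g$. The right side has $L^2(P)$ norm $O(\sigma x)$, because $g(X_1)$ has a bounded density. By (a), the class $\{u\circ g:\Phi\in\mathcal G\}$ is thus covered by $\exp\{O((\lambda x)^{-D})\}$ brackets of size $O(\sigma x)$. Its members have $L^2(P)$ norm $O(\sigma)$. Since $D<2$ and $\sigma\ge\epsilon$,

$$H\lesssim\sigma\lambda^{-D/2}\le\sigma\epsilon\sqrt n.$$

Hence (b) gives $EU\lesssim\sigma\epsilon$. Taking $x=\log|\mathcal N_{s,j}|+n\epsilon^2$ in (c) gives $U\lesssim\sigma\epsilon$ for all $u\in\mathcal N_{s,j}$, except with probability $e^{-n\epsilon^2}$. This proves (3.2).

Fix a countable $L^1$-dense subset of each of the nested classes $\mathcal F_2\supset\cdots\supset\mathcal F_{r-1}$, and identify densities with their measures. Take the largest index whose subset contains an $f'$ with $\|f'-P_n\|_*\le C_1+1$, and let $\widetilde f$ be the first such $f'$. If there is none, put $\widetilde f=f_0$.

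Suppose that $f\in\mathcal F_s$ and $\|P_n-P\|_*\le C_1$. Then $\widetilde f\in\mathcal F_s$ and $\|\widetilde f-f\|_*\le2C_1+1$. For any $\Phi$, put $u=(\widetilde f-f)_{\Phi,j}$ and choose $u^*\in\mathcal N_{s,j}$ within $\epsilon$ of $u$. Then

$$\|u\|^2=\int(u^*\circ g)(\widetilde f-f)+\int u(u-u^*)\lesssim\epsilon(\|u\|+\epsilon),$$

so $\|u\|\lesssim\epsilon$. The loss is bounded on the exceptional event, and (3.2) completes the proof. ∎

The lower bound needs a fact about random sums along a tree. Put $m=160$. Consider a rooted tree with levels $J,\ldots,0$, the root having level $J$, in which each node of level $k\ge1$ has $m^d$ children. Attach to each node $Q$ of level $k\ge1$ two vectors $v_Q,v_Q'$, uniform on $\{1,\ldots,(10m)^k\}^d$, all of them independent. Call a leaf *resonant* if the sums of the $v$ and of the $v'$ over its ancestors are equal. Let $N$ be the number of resonant leaves.

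**Lemma 3** *Let $\theta=\log(1+m^{-d})$. For every $J$ and every leaf, the conditional expectation of $e^{\theta N}$, given the vectors at the ancestors of that leaf, is at most $e^2$.*

*Proof.* Let $N_Q$ count the resonant leaves in the subtree rooted at $Q$. For $Q$ of level $k$, let $1+z_k$ be the largest value of the conditional expectation of $e^{\theta N_Q}$ given the vectors at the strict ancestors of $Q$. Then $z_0\le m^{-d}$.

Let $k\ge1$. If $N_Q>0$, the sum of $v-v'$ over $Q$ and its ancestors is cancelled at lower levels. Each of its coordinates is then at most $2(10m)^{k-1}$ in absolute value. Given the vectors at the strict ancestors, this has probability at most $\{5/(10m)\}^d\le m^{-d}/4$.

Given also $v_Q$ and $v'_Q$, the counts for the children of $Q$ are independent. So, as long as $z_{k-1}\le m^{-d}$,

$$z_k\le\tfrac14m^{-d}\{(1+z_{k-1})^{m^d}-1\}\le\tfrac12z_{k-1}.$$

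Hence $z_k\le2^{-k}m^{-d}$. Deleting the ancestors of a given leaf splits the tree into conditionally independent subtrees, with at most $m^d$ roots at each level. The expectation in question is therefore at most $\prod_{k\ge0}(1+z_k)^{m^d}\le e^2$. ∎

**Theorem 4** *Under Assumptions P, G and D there is a constant $c_0\in(0,1)$ with the following property. For any $n$ and any joint estimate $\widehat f$, if*

$$R_1(\widehat f)\le h^{2s}\quad\text{for some }\ 0<h\le c_0\,n^{-1/(2s+D)},\tag{3.3}$$

*then*

$$\sup_{\Phi\in\mathcal O}R_j(\widehat f;f_0,\Phi)\gtrsim\frac1{nh^j},\qquad j=1,\ldots,d.$$

*Proof.* We work in the coordinates $\Phi^0$, and now write $x$ and $X_i$ for the transformed variable and data. Put $\Delta=\widehat f_{\Phi^0,d}-p_0$, and let $E_0$ denote expectation under $p_0$.

Call a function $\gamma$ *admissible* if it is supported in $S$ and $\|\gamma\|_{C^r}\le\eta_0$. We take $\eta_0\le1/2$ so small that $\Phi^0$ followed by the map

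$$x\mapsto(x_1+\gamma(x),x_2,\ldots,x_d)$$

always lies in $\mathcal O$. Let $I$ be the projection of $S$ on the first axis. Since $x_1+\gamma(x)$ increases in $x_1$, it lies in $I$ exactly when $x_1$ does.

Let $V_j$ be the supremum over admissible $\gamma$ of the risk $R_j$ at $f_0$, with the first variable of integration restricted to $I$. We prove the slightly stronger statement

$$V_j\gtrsim1/(nh^j).\tag{3.4}$$

Put $T=c_2/h$ and $\varepsilon=c_1T^{-s}$. Small positive constants $\eta,c_1,c_2,c_0$ will be chosen in that order. Taking $c_0$ small makes $T$ as large as we need.

*Step 1: nested cubes.* The root, of level $J$, is the cube concentric with $S$ having half its side. A cube of level $k\ge1$ and side $\ell_k$ has a concentric *core* of side $(1-2^{-k})\ell_k$. Dividing the core into $m^d$ equal cubes gives its children. Write $\ell=\ell_0$ for the side of a leaf, and $x_Q$ for the centre of $Q$.

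Choose $J$ as large as possible subject to $\ell^{-r}\le\eta T$. Then $J\to\infty$ as $T\to\infty$. Since $\prod_{k\ge1}(1-2^{-k})>0$,

$$\ell\asymp T^{-1/r},\qquad m^k\ell\le\ell_k\le1,\qquad \#\{\text{leaves}\}\asymp\ell^{-d}.$$

For $Q$ of level $k\ge1$, let $\chi_Q$ be smooth, supported in $Q$ and equal to one on its core, with derivatives of order $q\le r$ bounded by a constant times $(2^{-k}\ell_k)^{-q}$. Let $\chi$ be a fixed smooth function, supported in $S$ and equal to one on the root. For a leaf $Q$, put

$$w_Q(x)=1_Q(x)\prod_{l=1}^d\cos^{2r}\{\pi(x_l-x_{Q,l})/\ell\},$$

so that $\|w_Q\|_{C^r}\lesssim\ell^{-r}$.

Let $\omega_0=2\pi(2r+1)/\ell$ and $\mathbb L=\omega_0\mathbb Z^d$. On $Q$, both $w_Q$ and $w_Q^2$ are trigonometric polynomials with frequencies in $(2\pi/\ell)\{-2r,\ldots,2r\}^d$. Therefore

$$\int w_Qe^{\mathrm i\omega\cdot x}dx=\int w_Q^2e^{\mathrm i\omega\cdot x}dx=0,\qquad\omega\in\mathbb L\setminus\{0\}.\tag{3.5}$$

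Below, sums over $Q$ run over leaves unless stated otherwise, and the $\tau_Q$ are independent symmetric signs.

*Step 2: $V_j$ controls local Fourier coefficients.* Define

$$W(Q,\omega)=\int e^{\mathrm i\omega\cdot x}\sin\{\omega_1w_Q(x)/T\}\,\Delta(x)\,dx$$

and the box

$$\Xi=\{\omega:\ T/2\le\omega_1\le T,\ \ |\omega_l|\le\eta T\text{ for }l\ge2\}.$$

For $a=(a_{j+1},\ldots,a_d)$ with $|a_l|\le2\eta$, the two functions

$$\chi(x)\sum_{l>j}a_lx_l\ \pm\ T^{-1}\sum_Q\tau_Qw_Q(x)$$

are admissible if $\eta$ is small. Let $F_\pm(t)$, $t\in\mathbb R^j$, be the Fourier transforms of the corresponding $j$-variate marginals of $\Delta$, restricted to first coordinate in $I$. The two coordinate systems agree off the leaves, so

$$\frac{F_+(t)-F_-(t)}{2\mathrm i}=\sum_Q\tau_QW\big(Q,(t,t_1a)\big).$$

Plancherel's identity and an average over the signs give

$$\sum_Q\int E_0\big|W\big(Q,(t,t_1a)\big)\big|^2dt\le(2\pi)^jV_j.$$

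Integrate over $a$, which is absent when $j=d$, and substitute $\omega=(t,t_1a)$. On $\Xi$ the Jacobian is $t_1^{d-j}\le T^{d-j}$. Hence

$$\sum_Q\int_\Xi E_0|W(Q,\omega)|^2d\omega\lesssim T^{d-j}V_j.\tag{3.6}$$

*Step 3: random coordinates.* Let $\Xi'$ consist of the points of the concentric half-size copy of $\Xi$ that lie within distance $1/(d\ell)$ of $\mathbb L$. Since $T\ell\to\infty$, its volume is at least a constant times $T^d$. Fix $\xi\in\Xi'$, and choose $\zeta$ with $\xi-\zeta\in\mathbb L$ and $|\zeta|\le1/(d\ell)$.

With the $v_Q$ of Lemma 3, taken independent of the signs, put

$$\Gamma(x)=\sum_{Q\text{ of level}\ge1}\chi_Q(x)\,\omega_0v_Q\cdot(x-x_Q).$$

Cubes of the same level have disjoint interiors. The terms of level $k$ therefore have total $C^r$ norm at most a constant times

$$\frac{(10m)^k}{\ell}\,\ell_k\,(2^{-k}\ell_k)^{-r}\le(10\cdot2^rm^{2-r})^k\ell^{-r}\le2^{-k}\ell^{-r},$$

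where we used $r\ge3$ and $m=160$. So $\|\Gamma\|_{C^r}\le C\eta T$, with $C$ independent of $\eta$.

On a leaf $Q$, the phase is affine:

$$\xi\cdot x+\Gamma(x)=\xi_Q\cdot x+\alpha_Q,\qquad\xi_Q=\xi+\omega_0\sum_{Q'\text{ ancestor of }Q}v_{Q'}.$$

Moreover $|\xi_Q-\xi|\lesssim(10m)^J/\ell\le2^{-J}\ell^{-r}\le2^{-J}\eta T$. Thus $\xi_Q\in\Xi$ when $T$ is large.

For small $\eta$, the two functions

$$\gamma_\pm=\frac1{\xi_1}\Big\{\chi(x)\sum_{l\ge2}\xi_lx_l+\Gamma(x)\pm\sum_Q\tau_Q\frac{\xi_{Q,1}}Tw_Q(x)\Big\}$$

are admissible. Define

$$\psi(x)=\frac{e^{\mathrm i\xi_1(x_1+\gamma_+(x))}-e^{\mathrm i\xi_1(x_1+\gamma_-(x))}}{2\mathrm i}=\sum_Q\tau_Qe^{\mathrm i(\xi_Q\cdot x+\alpha_Q)}\sin\{\xi_{Q,1}w_Q(x)/T\}.\tag{3.7}$$

*Step 4: a matching perturbation.* Put

$$\varphi_Q(x)=w_Q(x)\cos\{\xi_Q\cdot x+\alpha_Q-\zeta\cdot(x-x_Q)\},\qquad\varphi=\sum_Q\tau_Q\varphi_Q,\qquad p=p_0(1+\varepsilon\varphi).$$

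The frequency $\xi_Q-\zeta$ belongs to $\mathbb L$ and has positive first coordinate, so $\int\varphi_Q=0$ by (3.5). Also $|\varphi|\le1$ and $\|\varphi\|_{C^s}\lesssim T^s$. For small $c_1$, therefore, $p$ is the image under $\Phi^0$ of a member of $\mathcal F_s$.

Write $G_Q=w_Q\sin(\xi_{Q,1}w_Q/T)$, so that $G_Q\ge w_Q^2/4$. The product formula for cosines gives

$$\operatorname{Re}\int\psi\varphi=\frac12\sum_Q\int G_Q\cos\{\zeta\cdot(x-x_Q)\}\,dx+O\Big(\frac1{T\ell}\Big)\gtrsim1.$$

Here $|\zeta\cdot(x-x_Q)|\le1/2$ on $Q$. The remainder comes from the terms of frequency $2\xi_Q-\zeta$, after one integration by parts in $x_1$.

By the first form of (3.7), integration against $\psi$ is a combination of two Fourier coefficients of univariate marginals. These marginals have bounded support, so (3.3) implies

$$\Big|E_p\int\psi\Delta-\int\psi(p-p_0)\Big|\lesssim h^s=c_2^s\varepsilon/c_1.$$

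Since $p_0$ is constant on $S$, taking $c_2$ small gives, for all values of $(v,\tau)$,

$$\operatorname{Re}E_p\sum_Q\tau_Qe^{\mathrm i\alpha_Q}W(Q,\xi_Q)\gtrsim\varepsilon.\tag{3.8}$$

*Step 5: change of measure.* Let $\mathbf E$ denote the average over $(v,\tau)$, which take finitely many values. Put

$$\Lambda=\prod_{i=1}^n\{1+\varepsilon\varphi(X_i)\},\qquad\pi(\omega)=\Pr(\xi_Q=\omega),\qquad\mu(Q,\omega)=\mathbf E\big[\tau_Qe^{\mathrm i\alpha_Q}1\{\xi_Q=\omega\}\Lambda\big].$$

Averaging (3.8) gives $\operatorname{Re}\sum_{Q,\omega}E_0[W(Q,\omega)\mu(Q,\omega)]\gtrsim\varepsilon$, where $\omega$ runs over the support of $\pi$. By the Cauchy–Schwarz inequality,

$$\varepsilon^2\lesssim\Big\{\sum_{Q,\omega}\pi(\omega)E_0|W(Q,\omega)|^2\Big\}\Big\{\sum_{Q,\omega}\frac{E_0|\mu(Q,\omega)|^2}{\pi(\omega)}\Big\}.\tag{3.9}$$

We may suppose the first factor finite, since we seek a lower bound for it.

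To bound the second factor, let primes refer to an independent copy $(v',\tau')$, with the same $\xi$. Then

$$E_0\Lambda\Lambda'=\Big(1+\sum_Q\tau_Q\tau'_Q\kappa_Q\Big)^n,\qquad\kappa_Q=\varepsilon^2\int\varphi_Q\varphi_Q'\,p_0.$$

By (3.5), $\kappa_Q=0$ unless $\xi_Q=\xi_Q'$, that is, unless $Q$ is resonant. In all cases $|\kappa_Q|\le\kappa$, where $\kappa$ is a constant times $\varepsilon^2\ell^d$. By (3.3), $n\kappa\asymp nT^{-2s-D}$ is at most $\theta$ if $c_0$ is small.

Now

$$E_0|\mu(Q,\omega)|^2=\mathbf E\mathbf E'\big[\tau_Q\tau_Q'e^{\mathrm i(\alpha_Q-\alpha_Q')}1\{\xi_Q=\xi_Q'=\omega\}\,E_0\Lambda\Lambda'\big].$$

Average first over the single sign $\tau_Q$. By the mean value theorem, the average of $\tau_Q\tau'_QE_0\Lambda\Lambda'$ has modulus at most

$$n\kappa(1+\kappa N)^{n-1}\le n\kappa e^{\theta N}.$$

The event $\{\xi_Q=\xi'_Q=\omega\}$ has probability $\pi(\omega)^2$ and is determined by the vectors at the ancestors of $Q$. Lemma 3 therefore gives

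$$E_0|\mu(Q,\omega)|^2\le e^2n\kappa\,\pi(\omega)^2.$$

There are $O(\ell^{-d})$ leaves, so the second factor in (3.9) is $O(n\varepsilon^2)$. Consequently, for every $\xi\in\Xi'$,

$$\mathbf E\sum_QE_0|W(Q,\xi_Q)|^2\gtrsim1/n.$$

Integrate this over $\xi\in\Xi'$. For fixed $v$ and $Q$, the map $\xi\mapsto\xi_Q$ is a translation taking $\Xi'$ into $\Xi$. So (3.6) yields $T^d/n\lesssim T^{d-j}V_j$, which is (3.4). ∎

Theorem 4 reduces the choice among all joint estimates to the choice of one bandwidth, with $\widetilde f$ as the only alternative.

**Theorem 5** *Let Assumptions P, G, D and K hold, and let $\widehat f$ be any joint estimate.*

*(i) If $d\ge2r$, there is a nonrandom $h$ such that $R_j(\widehat f_h)\lesssim R_j(\widehat f)$ for all $j\le d/r$, and in particular for both numerator and denominator.*

*(ii) If $d<2r$, either there is a nonrandom $h$ such that $R_j(\widehat f_h)\lesssim R_j(\widehat f)$ for all $j\le d$, or $R_j(\widetilde f)\lesssim R_j(\widehat f)$ for all $j\le d$.*

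*Proof.* Put $h=R_1(\widehat f)^{1/(2s)}$. If $h\le c_0n^{-1/(2s+D)}$, Lemma 1 and Theorem 4 give, for all $j$,

$$R_j(\widehat f)\gtrsim h^{2s}+\frac1{nh^j}\gtrsim R_j(\widehat f_h).$$

Otherwise Lemma 1 gives $R_j(\widehat f)\gtrsim\rho_s(\max\{j,D\})$ for all $j$. For $j\le D$, the kernel estimate with bandwidth $n^{-1/(2s+D)}$ attains this rate. If $d<2r$, then $\widetilde f$ attains it for all $j$, by Lemma 2. ∎

**Theorem 6** *Let Assumptions P, G and D hold.*

*(i) If $d\le r$, the probability density $\widetilde f$ satisfies $R_j(\widetilde f)\asymp\rho_s(j)$ and $R_{\rm c}(\widetilde f)\lesssim\rho_s(2)$, simultaneously for all $j\le d$ and $2\le s\le r-1$.*

*Now let $d>r$, and let $\widehat f^{(n)}$ be any sequence of joint estimates. The constants below may depend on the sequence.*

*(ii) If $R_1(\widehat f^{(n)})=O(\rho_s(1))$, then for large $n$ and all $j\le d$,*

$$\sup_{\Phi\in\mathcal O}R_j(\widehat f^{(n)};f_0,\Phi)\gtrsim n^{\frac j{2s+1}-1},\qquad R_{\rm c}(\widehat f^{(n)})\gtrsim n^{-\frac{2s-1}{2s+1}}.\tag{3.10}$$

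*(iii) If $R_2(\widehat f^{(n)})=O(\rho_s(2))$, then $R_1(\widehat f^{(n)})\gtrsim\rho_s(\min\{D,2\})$ for large $n$.*

*(iv) The set of $\Phi\in\mathcal G$ at which $\sup_{f\in\mathcal F_s}R_j(\widehat f^{(n)};f,\Phi)=O(\rho_s(j))$ for both $j=1$ and $j=2$ is meagre in $\mathcal G$.*

*The orders in (ii) and (iii) are attained.*

*Proof.* On the trimmed set, the second term of (2.4) has expected squared norm $O(R_1)$. Hence $R_{\rm c}\lesssim R_2$, and (i) follows from Lemmas 1 and 2.

For (ii), $D>1$ allows us to apply Theorem 4 with $h\asymp n^{-1/(2s+1)}$, which gives the first bound. Under $p_0$ and any admissible $\gamma$, the density of $x_1+\gamma(x)$ is at least some $\nu_0(d,L)>0$ on $I$. So $I$ lies in the trimmed set, and (2.4) gives $R_{\rm c}\ge V_2/2-O(R_1)$. The second bound now follows from (3.4). The kernel estimate with $h=n^{-1/(2s+1)}$ attains both orders.

For (iii), write $R_1=h^{2s}$. Either $R_1\gtrsim\rho_s(D)$, or Theorem 4 gives $1/(nh^2)\lesssim\rho_s(2)$ and hence $R_1\gtrsim\rho_s(2)$. The order is attained by $\widetilde f$ if $D<2$, and otherwise by the kernel estimate with $h=n^{-1/(2s+2)}$.

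For (iv), the set in question is the union over positive integers $A$ of

$$\mathcal C_A=\{\Phi:\ R_j(\widehat f^{(n)};f,\Phi)\le A\rho_s(j)\text{ for }j=1,2,\ f\in\mathcal F_s,\ n\ge A\}.$$

At each frequency, the Fourier transform of a marginal is continuous in $\Phi$. By Plancherel's identity and Fatou's lemma, the risks are lower semicontinuous in $\Phi$, so $\mathcal C_A$ is closed in $\mathcal G$. If its interior were nonempty, we could take that interior as $\mathcal O$. Then (3.10) with $j=2$ would contradict $R_2\le A\rho_s(2)$. ∎

For twice differentiable densities and $r=3$, the best attainable orders are as follows.

| $d$ | Denominator, when the numerator has order $n^{-2/3}$ | Numerator, when the denominator has order $n^{-4/5}$ |
|---|---|---|
| 2 or 3 | $n^{-4/5}$ | $n^{-2/3}$ |
| 4 | $n^{-3/4}$ | $n^{-3/5}$ |
| 5 | $n^{-12/17}$ | $n^{-3/5}$ |
| 6 or more | $n^{-2/3}$ | $n^{-3/5}$ |

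Every entry is attained by a probability density. The last row consists of the rates of (2.1) with $a=b=c\asymp n^{-1/6}$ and with $a=b=c\asymp n^{-1/5}$.

Two further consequences follow because the first bound in (3.10) holds at one fixed, infinitely differentiable density. Suppose that $d>r$ and that the denominators are uniformly rate-optimal over $\mathcal F_s$ and $\mathcal O$.

First, take $j=1$. The worst denominator risk at $f_0$ is still of order $\rho_s(1)$. Yet the proof of Lemma 1 shows that a kernel of higher order, with a larger bandwidth, achieves $\rho_{s'}(1)$ at $f_0$ for any $s'>s$. So no such joint estimate can adapt to the extra smoothness, however it uses the data to choose its bandwidth. For a single density, by contrast, adaptation in integrated squared error costs nothing (Efromovich, 1985).

Second, take $j=d$. By (3.1),

$$E_{f_0}\|\widehat f^{(n)}-f_0\|^2\gtrsim n^{(d-2s-1)/(2s+1)}.$$

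If also $d\ge2s+1$, the joint estimate is therefore not consistent in mean integrated squared error. In the leading case this happens from $d=5$ onwards.

We have not determined the trade-offs involving marginals of dimension greater than $d/r$ when $d\ge2r$, where Theorem 4 gives necessary conditions only. Also, for $s>2$ the kernels in Theorem 5 take negative values, and we do not claim that nonnegative estimates attain the same rates.
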